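\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
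\newcommand{\gen}{\mathrm{err}_{\mathrm{gen}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hold}{\mathrm{Hold}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Fork}{\mathrm{Fork}}
\newcommand{\Wr}{\mathrm{Write}}

\title{Noisy SGD over Long Horizons:\\ Memorization and Tight Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a bounded non-convex loss, continuous-time Langevin dynamics at inverse temperature $\beta$ has generalization error $O(\sqrt{\beta/n})$ at all times. It is natural to expect the same of noisy SGD, its discretization, once the step size is small. We show that this fails at every polynomially small step size, and we determine the correct answer. For $G$-Lipschitz losses and weight decay $\lambda$, the worst-case generalization error of noisy SGD after a sufficiently large polynomial number of steps is
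\[
\Theta\Big(\min\Big\{1,\ \sqrt{\beta G^2/(\lambda n)}\Big\}\Big),
\]
provided that $\beta$ and $G^2/\lambda$ are at least polylogarithmic. The step size and the batch size do not appear in this expression. The lower bound uses smooth losses, holds with exact gradients, and extends to Noisy Truncated SGD at every fixed cut rate. It also rules out time-uniform $O(1/n)$ bounds with polynomial constants. It follows from a simulation theorem: however small its discretization error, noisy SGD can use that error to run an arbitrary computation on the training set with $\Omega(\beta G^2/\lambda)$ bits of memory. The diffusion that it approximates never holds more than $O(\beta)$ bits about the data.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Adding Gaussian noise to stochastic gradient descent is one of the few ways to guarantee generalization for arbitrary non-convex losses. \citet{mou2018} proved that after $T$ steps of size $\eta$, stochastic gradient Langevin dynamics (SGLD) at inverse temperature $\beta$ has generalization error $O(G\sqrt{\beta\eta T}/n)$ on a bounded $G$-Lipschitz loss. \citet{zhou2021} carried this bound over to Noisy Truncated SGD (NT-SGD), which discards small gradient coordinates before adding the noise. These bounds grow with $T$. This raises a basic question: \emph{how much protection does the noise give when training runs for a long time?}

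Two answers are known when the algorithm uses weight decay $\lambda$. For the algorithm itself, the PAC-Bayesian analysis of \citet{mou2018} gives $O(\sqrt{\beta G^2/(\lambda n)})$ for all $T$. For its continuous-time limit, \citet{harel2025} give $O(\sqrt{\beta/n})$ at all times, with no dependence on $G$ or $\lambda$. The factor $G/\sqrt\lambda$ between the two is very large for deep networks. Since the algorithm approaches the diffusion as $\eta\to0$, this factor looks like an artifact that a small step size should remove.

We prove that it is not an artifact. The first bound is tight up to an absolute constant at every inverse-polynomial step size (Theorem~\ref{theo:lower}). For instance, take $G=1$, $\lambda=1/n$ and $\beta=\mathrm{polylog}(n)$. The diffusion has error $\tilde O(n^{-1/2})$ forever. On a suitable smooth loss in dimension $O(n)$, its discretization with exact gradients and step size $n^{-100}$ has constant error after polynomially many steps. Gradient truncation does not change the conclusion (Theorem~\ref{theo:trunc}).

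The lower bound comes from a more general statement (Theorem~\ref{theo:sim}). Consider any program that accesses the training set through empirical averages and uses at most $c\beta G^2/\lambda$ bits of memory. We construct a fixed, bounded, smooth loss on which noisy SGD executes this program. The amount of memory is optimal up to the constant $c$.

The mechanism is as follows. A Langevin diffusion is reversible. It can pay for information about the data only by decreasing a bounded loss, which limits it to $O(\beta)$ bits. The Euler discretization is slightly irreversible: on an asymmetric periodic potential it drifts at a speed of order $\eta^2$. This drift is far too weak to oppose weight decay directly. We let it act along a track of polynomial length, folded into a cube of logarithmic dimension. The position on the track then serves as a clock that changes the potential of the other coordinates. The change is so slow that those coordinates exert almost no force on the clock, although the forces acting on them are of the full size $G$. A smaller step size only calls for a longer track.

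Our results concern the worst case. The loss is engineered and depends on $\eta$ and $T$, and the polynomial training time is large. The results therefore say what can be deduced from boundedness, smoothness and noise. They do not predict that a particular network will overfit.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:upper} defines the algorithm and recalls the two upper bounds. Section~\ref{sec:main} states the simulation theorem and the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Related work}
\label{sec:related}

{\bf Generalization of noisy gradient methods.} SGLD was introduced by \citet{welling2011}. Bounds that accumulate over the iterations have been obtained through stability and through mutual information \citep{mou2018,pensia2018,zhou2021}. A second line of work seeks bounds that stay finite as $T\to\infty$ \citep{li2020,farghly2021,futami2023,zhu2023,dadi2025}, building on \citet{raginsky2017}. These analyses rely on mixing or on functional inequalities, whose constants for general non-convex losses are exponential in $\beta$ or in the dimension. The bound of \citet{harel2025} avoids mixing. It needs a stationary law of Gibbs form with a controlled potential, which the diffusion has and which was not known for its discretization. We are not aware of an earlier lower bound that matches a time-uniform upper bound for the discrete algorithm.

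{\bf Discretization and ratchets.} Weak error expansions for the Euler scheme go back to \citet{talay1990}. The change of variables that removes the leading error term in Lemma~\ref{lemm:drift} is the post-processing idea of \citet{leimkuhler2013} and \citet{vilmart2015}. \citet{sivak2013} interpret discretization error as work done on the simulated system. It is classical that asymmetric periodic potentials turn non-equilibrium fluctuations into motion \citep{reimann2002}, and that an arbitrarily weak drift can drive a computation \citep{bennett1982}. Our construction combines these two physical ideas, with the discretization error as the only source of power. In the positive direction, \citet{vempala2019} control the discretization error uniformly in time under a log-Sobolev inequality.

{\bf Simulation by gradient descent.} \citet{abbe2020} and \citet{abbe2021} show that SGD with sufficiently precise gradients can simulate general learning algorithms. In differential privacy, the last iterate of noisy SGD has a time-uniform guarantee for smooth convex losses on a bounded domain \citep{altschuler2022}, while suitable non-convex losses can record the whole trajectory \citep{annamalai2024}. Our setting differs in that the loss is bounded and smooth, and the temperature may be so high that the continuous-time dynamics provably learns almost nothing about the sample.

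\section{Background and Preliminaries}
\label{sec:prelim}

Let $S=\{z_1,\dots,z_n\}$ be drawn i.i.d.\ from a distribution $\cP$ on $\cZ$, and let $\ell:\bR^p\times\cZ\to\bR$ be a loss. The empirical and population risks are $\cL_S(\w)=\frac1n\sum_i\ell(\w,z_i)$ and $\cL_\cP(\w)=\E_{z\sim\cP}\,\ell(\w,z)$. The generalization error of a random output $\w$ is
\[
\gen(\w)=\E\big[\cL_\cP(\w)-\cL_S(\w)\big].
\]

\begin{asmp}\label{asmp:lip}
For all $\w$ and $z$, we have $0\le\ell(\w,z)\le1$ and $\|\nabla\ell(\w,z)\|\le G$.
\end{asmp}

\begin{asmp}\label{asmp:smooth}
For all $z$, the gradient $\nabla\ell(\cdot,z)$ is $G^2$-Lipschitz.
\end{asmp}

A $[0,1]$-valued function with $L$-Lipschitz gradient has slope at most $\sqrt{2L}$. Up to a constant, Assumption~\ref{asmp:smooth} is therefore the strongest smoothness condition compatible with slope $G$. Our lower bounds hold under both assumptions.

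{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\KL$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. The letters $c$ and $C$ denote positive absolute constants.

{\bf Generalization via mutual information.} We use the following inequality.

\begin{prop}[\citealp{xu2017}]\label{prop:xr}
If $0\le\ell\le1$, then $|\gen(\w)|\le\sqrt{I(S;\w)/(2n)}$.
\end{prop}

\section{Noisy SGD and Its Continuous-Time Limit}
\label{sec:upper}

Algorithm~\ref{algo:nsgd} is the Langevin version of NT-SGD \citep{zhou2021}, with weight decay and Gaussian initialization. With cut rate $\varepsilon^2=0$ it is SGLD, which we call noisy SGD. The batches are independent across steps. They may be uniform samples from $S$ of any fixed size, or all equal to $S$.

\begin{algorithm}[t]
\caption{Noisy (Truncated) SGD with weight decay}
\label{algo:nsgd}
\begin{algorithmic}[1]
\STATE \textbf{Input}: sample $S$, step size $\eta$, weight decay $\lambda$, inverse temperature $\beta$, cut rate $\varepsilon^2\in[0,1)$.
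\STATE Draw $\w_0\sim\nu=\cN(0,\mathbb I/(\beta\lambda))$.
\FOR{$t=0,\dots,T-1$}
\STATE Compute $\g_t=|B_t|^{-1}\sum_{z\in B_t}\nabla\ell(\w_t,z)$ on the batch $B_t$.
\STATE Form $\tilde\g_t$ by zeroing the entries of $\g_t$ whose magnitude is below a threshold, taken as large as possible subject to $\|\tilde\g_t\|^2\ge(1-\varepsilon^2)\|\g_t\|^2$.
\STATE Set $\w_{t+1}=(1-\eta\lambda)\w_t-\eta\tilde\g_t+\sqrt{2\eta/\beta}\,\xi_t$, where $\xi_t\sim\cN(0,\mathbb I)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The continuous-time limit of noisy SGD is the Langevin diffusion
\begin{equation}\label{eq:cld}
d\w_t=-\big(\nabla\cL_S(\w_t)+\lambda\w_t\big)\,dt+\sqrt{2/\beta}\;d\mathbf B_t,\qquad\w_0\sim\nu .
\end{equation}

\begin{prop}[\citealp{harel2025}]\label{prop:cont}
Under Assumptions~\ref{asmp:lip} and~\ref{asmp:smooth}, the diffusion \eqref{eq:cld} satisfies $I(S;\w_t)\le\beta$ and $|\gen(\w_t)|\le\sqrt{\beta/(2n)}$ for all $t\ge0$.
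\end{prop}

For the algorithm, the relevant quantity is
\[
K=\beta G^2/\lambda .
\]
The next bound is essentially due to \citet{mou2018}. We include a short proof that also covers truncation.

\begin{prop}\label{prop:upper}
Under Assumption~\ref{asmp:lip}, if $\eta\lambda\le1$, then Algorithm~\ref{algo:nsgd} satisfies $I(S;\w_T)\le2K$ and $|\gen(\w_T)|\le\sqrt{K/n}$ for every $T$ and every cut rate.
\end{prop}

The proof uses only that $\|\tilde\g_t\|\le G$. It would remain valid if an adversary who knows $S$ chose the updates. We show next that gradients of a fixed, bounded, smooth loss can do as much harm as this adversary.

\section{Noisy SGD over Long Horizons}
\label{sec:main}

\subsection{Memorization}
\label{sec:sim}

\begin{defn}[Query program]\label{defn:prog}
A \emph{query program} of depth $m$ is a finite graph with layers $0,\dots,m$ and a single root in layer $0$. Each node $u$ before the last layer has a query $q_u:\cZ\to[-1,1]$ and two successors $u^+,u^-$ in the next layer. Each node $u$ of the last layer has an output function $\rho_u:\cZ\to[-1,1]$.

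A path from the root is \emph{valid for $S$} if it moves from $u$ to $u^+$ whenever $\sum_iq_u(z_i)\ge1$, and to $u^-$ whenever $\sum_iq_u(z_i)\le-1$. The program has \emph{memory $M$} if it has at most $e^M$ nodes.
\end{defn}

A query program can count exactly how many training examples lie in any given set, by binary search. There is no restriction on the computation between queries.

\begin{theo}[Simulation]\label{theo:sim}
There are absolute constants $c,C>0$ such that the following holds. Let $\eta G^2\le1$, and consider a query program with depth $m\ge1$ and memory $M\le cK$. Let $T\ge3$ satisfy
\[
\Big(\frac{nm\beta}{\eta\lambda}\Big)^{C}\le T\le\exp\Big(\min\{\beta,G^2/\lambda\}^{1/C}\Big).
\]
Then there are a loss $\ell$ in dimension $p\le C(M+\log T)$ that satisfies Assumptions~\ref{asmp:lip} and~\ref{asmp:smooth}, and a map $\w\mapsto u(\w)$ into the last layer, with the following property. For every $S\in\cZ^n$ and every batch size, with probability at least $1-T^{-1/8}$, the output of noisy SGD satisfies:
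\begin{enumerate}
\item $u(\w_T)$ is the end of a path that is valid for $S$;
\item $\ell(\w_T,z)-\frac14\rho_{u(\w_T)}(z)$ does not depend on $z$.
\end{enumerate}
\end{theo}

The step size affects only how long the simulation takes. It has no effect on the available memory.

The construction has three parts. A \emph{clock} advances because of the discretization error. Two \emph{registers} store the current node and the next node as directions in space, at a distance of order $G/\lambda$ from the origin. This is as far as a gradient of size $G$ can hold them against weight decay, and at this distance $e^{\Omega(K)}$ directions can be told apart through the noise. Finally, a \emph{coin} is a coordinate that falls into one of two wells, with a slight bias given by the current query. A majority of many tosses answers the query.

\subsection{Tight Generalization Bound}
\label{sec:lower}

\begin{theo}[Lower bound]\label{theo:lower}
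There are absolute constants $c,C>0$ such that the following holds. Let $\eta G^2\le1$, and let $T\ge3$ satisfy
\begin{equation}\label{eq:range}
\Big(\frac{n\beta}{\eta\lambda}\Big)^{C}\le T\le\exp\Big(\min\{\beta,G^2/\lambda\}^{1/C}\Big).
\end{equation}
Then there are a distribution $\cP$ and a loss satisfying Assumptions~\ref{asmp:lip} and~\ref{asmp:smooth}, in dimension $p\le C(\min\{n,K\}+\log T)$, such that noisy SGD with any batch size has
\[
\gen(\w_T)\ge c\,\min\Big\{1,\ \sqrt{\frac{\beta G^2}{\lambda n}}\Big\}.
\]
\end{theo}

Together with Proposition~\ref{prop:upper}, this determines the worst-case generalization error up to a constant factor at every horizon in the range \eqref{eq:range}. The same is true with truncation at any fixed cut rate.

\begin{theo}[Truncation]\label{theo:trunc}
Let $\varepsilon^2\in(0,1)$ and $\eta G^2\le1$. Theorem~\ref{theo:lower} holds for NT-SGD with cut rate $\varepsilon^2$, in dimension at most $2T^4$, if $G^2$ is replaced by $(1-\varepsilon^2)G^2$ in \eqref{eq:range} and in the lower bound.
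\end{theo}

\begin{corr}\label{corr:cons}
Consider noisy SGD with any batch size, on losses satisfying Assumptions~\ref{asmp:lip} and~\ref{asmp:smooth}.
\begin{enumerate}
\item Fix $A\ge0$, and let $G=1$, $\lambda=1/n$, $\eta=n^{-A}$ and $\beta=(\log n)^{C+1}$. For all large $n$ there is a problem of dimension $O(n)$ on which $\gen(\w_T)\ge c$ for some $T=n^{O(A+1)}$. On the same problem, the diffusion \eqref{eq:cld} has error $\tilde O(n^{-1/2})$ at all times.
\item Fix $a>1/2$ and $b>0$. There is no polynomial $\Psi$ such that
\[
\gen(\w_T)\le\Psi(\beta,G,1/\lambda,p)\,\big(n^{-a}+\eta^{b}\big)
\]
holds for all problems, all $T$ and all $\eta\le1/G^2$.
\end{enumerate}
\end{corr}

The second statement shows that super-polynomial constants in time-uniform $O(1/n)$ bounds are unavoidable, even if an additive discretization term is allowed.

Some restriction on the step size is necessary. Condition \eqref{eq:range} allows $\log(1/(\eta\lambda))$ to be as large as a small power of $\min\{\beta,G^2/\lambda\}$. With exact gradients, the continuous-time behavior returns once the step size is exponentially small in $\beta$. This follows from known results.

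\begin{prop}\label{prop:tiny}
Under Assumptions~\ref{asmp:lip} and~\ref{asmp:smooth}, if $\eta\lambda\le e^{-\beta}/\big(8p(1+G^2/\lambda)^2\big)$, then full-batch noisy SGD has $|\gen(\w_T)|\le\sqrt{(2\beta+1)/(2n)}$ for all $T$.
\end{prop}

\section{Conclusions}
\label{sec:conclusion}

We determined the worst-case generalization error of noisy SGD and NT-SGD on bounded non-convex losses over long polynomial horizons. It is governed by $\beta G^2/\lambda$, and the temperature-only guarantee of the Langevin diffusion does not survive discretization at any inverse-polynomial step size. A better time-uniform bound for the algorithm must therefore use more structure than boundedness and smoothness of the loss. We have not optimized the exponent $C$, and the earliest time at which the algorithm can depart from the diffusion remains to be determined.

\newpage
\appendix

\section{Proofs for Section~\ref{sec:upper}}
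\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
We repeat the argument of \citet{harel2025}. Fix $S$, let $\mu_t$ be the law of $\w_t$, and let $\pi=e^{-\beta\cL_S}\nu/Z$ be the stationary law. By data processing, $\KL(\mu_t\|\pi)\le\KL(\nu\|\pi)$. For every $\mu$ we have $\KL(\mu\|\pi)=\KL(\mu\|\nu)+\beta\,\E_\mu\cL_S+\log Z$. Hence $\KL(\mu_t\|\nu)\le\beta$. Since $\nu$ does not depend on $S$, this gives $I(S;\w_t)\le\beta$, and Proposition~\ref{prop:xr} applies.
\end{proof}

{\bf Normalization.} From now on we use
\[
h=\eta\lambda,\qquad\Gamma=G^2/\lambda,\qquad K=\beta\Gamma,\qquad x=\sqrt{\beta\lambda}\,\w,\qquad f(x,z)=\beta\big(\ell(\w,z)-\tfrac12\big).
\]
Algorithm~\ref{algo:nsgd} becomes
\begin{equation}\label{eq:norm}
x_0\sim\cN(0,\mathbb I),\qquad x_{t+1}=(1-h)x_t-hg_t+\sqrt{2h}\,\xi_t,
\end{equation}
where $g_t$ is the (truncated) batch average of $\nabla f(x_t,z)$. We say that a function $F$ has \emph{size at most $a$} if
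\[
|F|\le a\beta,\qquad\|\nabla F\|\le a\sqrt K,\qquad\nabla F\text{ is $a\Gamma$-Lipschitz}.
\]
If every $f(\cdot,z)$ has size at most $1/2$, then Assumptions~\ref{asmp:lip} and~\ref{asmp:smooth} hold.

Let $x_t^\circ$ be the solution of \eqref{eq:norm} with the same initial point and noise and with $g_t=0$. It is a centered Gaussian vector with covariance at most $2\mathbb I$. Under Assumption~\ref{asmp:lip} we have $\|g_t\|\le\sqrt K$, so by induction
\begin{equation}\label{eq:dev}
\|x_t-x_t^\circ\|\le\sqrt K\qquad\text{for all }t.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $S$ and let $t_0=\max\{0,T-\lceil1/h\rceil\}$. For $t_0\le j<T$ put
\[
a_j=-hg_j+(1-h)^{j+1-t_0}\,\frac{x_{t_0}-x_{t_0}^\circ}{T-t_0}.
\]
The second term vanishes if $t_0=0$, so \eqref{eq:dev} gives $\|a_j\|\le2h\sqrt K$ in all cases. Unrolling \eqref{eq:norm},
\[
x_T=(1-h)^{T-t_0}x_{t_0}^\circ+\sum_{j=t_0}^{T-1}(1-h)^{T-1-j}\big(\sqrt{2h}\,\xi_j+a_j\big).
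\]
Condition on all batches and on the past up to time $t_0$. By the chain rule, the relative entropy of $(\sqrt{2h}\,\xi_j+a_j)_j$ with respect to $(\sqrt{2h}\,\xi_j)_j$ is at most $(T-t_0)(2h\sqrt K)^2/(4h)\le2K$. By data processing, the relative entropy of the law of $x_T$ with respect to that of $x_T^\circ$ is at most $2K$. The latter law does not depend on $S$. Hence $I(S;\w_T)\le2K$, and Proposition~\ref{prop:xr} applies.
\end{proof}

\section{Proofs for Section~\ref{sec:sim}}
\label{app:sim}

This section proves Theorem~\ref{theo:sim}. Put $\iota=\log T$ and $\Pi=nm\beta/h$. The hypotheses give
\begin{equation}\label{eq:hyp}
\beta\ge\iota^C,\qquad 1/h\ge\Gamma\ge\iota^C,\qquad \iota\le K\le\Pi\le T^{1/C}.
\end{equation}
The constants $C$ and $c$ are chosen last, and no constant or exponent written as $O(\cdot)$ depends on them. In particular, we may assume that $\iota$ is large, that $\iota^{O(1)}$ is much smaller than $\beta$ and $\Gamma$, and that $\Pi^{O(1)}\le T^{1/100}$. We use two lengths,
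\[
R=\iota^{C_0}\big(1+\sqrt{\beta/\Gamma}\big),\qquad H=T^{2/3},
\]
where $C_0$ is a large absolute constant.

A \emph{cutoff} is a $[0,1]$-valued function whose gradient has norm $O(1/R)$ and is $O(1/R^2)$-Lipschitz. Since $\beta/R\le\iota^{-C_0}\sqrt K$ and $\sqrt K/R\le\iota^{-C_0}\Gamma$, multiplication by a cutoff increases the size of a function by a factor of at most $1.1$. We fix a smooth function $\chi:\bR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3/2,\infty)$.

\subsection{The clock}

{\bf The track.} Let $k=\lceil\log_2T\rceil+4$ and take a Hamiltonian cycle of the cube $\{0,1\}^k$. Consecutive edges are perpendicular, and edges with no common vertex are at distance at least $1$. Round every corner with the same smooth planar arc, inside the ball of radius $1/4$ about the corner. Dilate the resulting closed curve by $R$ and translate it so that it passes through the origin. Parametrize it by arc length as $\gamma(\theta)$, with $\gamma(0)=0$. Its length exceeds $8T$, and we only use the part $|\theta|<4T$.

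Before dilation, the curve is locally a planar curve of a fixed shape. Hence there is an absolute constant $c_0>0$ such that every $y$ within distance $c_0R$ of the track has a unique nearest point $\gamma(\theta(y))$. On this tube define
\[
N(y)=y-\gamma(\theta(y)),\qquad J(y)=1-\ip{\gamma''(\theta(y))}{N(y)}.
\]
We take $c_0$ so small that $J\in[1/2,3/2]$. Differentiating $\ip{N}{\gamma'(\theta)}=0$ gives
\begin{equation}\label{eq:geom}
\nabla\theta=\gamma'/J,\qquad\nabla N=\mathbb I-\gamma'\gamma'^{\top}/J,\qquad\nabla\tfrac12\|N\|^2=N .
\end{equation}
By scaling, for each fixed $j\ge1$, the $j$-th derivatives of $\theta$ and $N$ are $O(R^{1-j})$, and those of $J$ are $O(R^{-j})$.

{\bf The potential.} On the tube let
\[
V(\theta)=\sin\theta+\tfrac12\sin2\theta,\qquad U=\tfrac12\|N\|^2-\log J+V(\theta),\qquad U_h=U-\tfrac h4\|\nabla U\|^2 .
\]
Since $\ip{N}{\nabla\theta}=0$,
\[
\|\nabla U\|^2=\|N\|^2-2\ip{N}{\nabla\log J}+\|V'\nabla\theta-\nabla\log J\|^2.
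\]
It follows that on the tube
\begin{equation}\label{eq:Uh}
|U_h|=O(R^2),\qquad\|\nabla U_h\|=O(R),\qquad\|\nabla^2U_h\|=O(1).
\end{equation}
The \emph{free clock} is the chain
\begin{equation}\label{eq:clock}
y_0\sim\cN(0,\mathbb I_k),\qquad y_{t+1}=y_t-h\nabla U_h(y_t)+\sqrt{2h}\,\xi_t,
\end{equation}
stopped when it leaves the inner tube $\cT=\{y:\|N(y)\|\le\iota,\ |\theta(y)|\le3T/2\}$.

For comparison, consider the diffusion with potential $U$. Its generator is $\cG=\cA+\cB$, where $\cA$ is the Laplacian, $b=-\nabla U$ and $\cB=b\cdot\nabla$. For every function $\varphi$ of $\theta$ alone,
\begin{equation}\label{eq:gen}
\cG\varphi=e^{U}\operatorname{div}\big(e^{-U}\nabla\varphi\big)=J^{-2}e^{V}\big(e^{-V}\varphi'\big)'.
\end{equation}
Indeed, \eqref{eq:geom} gives $e^{-U}\nabla\varphi=e^{-\|N\|^2/2}\,e^{-V}\varphi'\,\gamma'(\theta)$. The vector field $\gamma'(\theta(y))$ is orthogonal to $N$ and has divergence $\ip{\gamma''}{\gamma'}/J=0$, which proves \eqref{eq:gen}. In particular, the increasing function $\varphi_0(\theta)=\int_0^\theta e^V$ satisfies $\cG\varphi_0=0$, so the diffusion has no drift along the track. The next lemma shows that the discrete chain does.

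\begin{lemm}[Drift]\label{lemm:drift}
There is a function $\varphi(y)=\Theta(\theta(y))+O(1)$ on the tube, with $\Theta'$ between two positive absolute constants, such that the following holds. For $y\in\cT$ let $\varphi^y(y')=\chi(\|y'-y\|)\,(\varphi(y')-\varphi(y))$. Then $|\varphi^y|=O(1)$ and
\[
\E\big[\varphi^y(y_{t+1})\mid y_t=y\big]\ge h^3/50 .
\]
\end{lemm}

\begin{proof}
Put $\omega=\cA\varphi_0=-\cB\varphi_0$. We take
\[
\varphi=\varphi_0-\tfrac h2\,\omega+h^2\psi,
\]
where $\psi$ is a function of $\theta$, chosen below, whose derivatives of each positive order are $O(1)$. Then $\Theta=\varphi_0+h^2\psi$ has the required properties and $|\varphi^y|=O(1)$. The derivatives of $\varphi^y$ of any fixed order are at most $\iota^{O(1)}$ on all of $\bR^k$.

\emph{Step 1: expansion in $h$.} The deterministic part of \eqref{eq:clock} maps $y$ to $y+hb+\frac{h^2}2\cB b$. The time-$h$ flow of $b$ has the same expansion, followed by the term $\frac{h^3}6\cB^2b$. Hence composition with the deterministic step acts on test functions as
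\[
1+h\cB+\tfrac{h^2}2\cB^2+h^3\big(\tfrac16\cB^3+\cD\big)+\cdots,\qquad\cD=-\tfrac16(\cB^2b)\cdot\nabla .
\]
Averaging over the noise acts as $e^{h\cA}$ and is applied to the test function first. On $\cT$ we have $\|b\|=O(\iota)$, and $k=O(\iota)$. Taylor's theorem therefore gives
\[
\E\big[\varphi^y(y_{t+1})\mid y_t=y\big]=\big(h\cG+h^2P_2+h^3P_3\big)\varphi(y)+O\big(h^4\iota^{O(1)}\big),
\]
where
\[
P_2=\tfrac12\cB^2+\cB\cA+\tfrac12\cA^2,\qquad P_3=\tfrac16\cB^3+\cD+\tfrac12\cB^2\cA+\tfrac12\cB\cA^2+\tfrac16\cA^3 .
\]
Now substitute $\varphi$ and collect powers of $h$. The coefficient of $h$ is $\cG\varphi_0=0$. The coefficient of $h^2$ is
\[
P_2\varphi_0-\tfrac12\cG\omega=\big(-\tfrac12\cB+\cB+\tfrac12\cA\big)\omega-\tfrac12(\cA+\cB)\omega=0 .
\]
The coefficient of $h^3$ is $\cR+\cG\psi$, where
\[
\cR=P_3\varphi_0-\tfrac12P_2\,\omega=\cD\varphi_0+\tfrac1{12}\big(\cB^2-\cA^2\big)\omega .
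\]

\emph{Step 2: reduction to a straight track.} The value $\cR(y)$ is a polynomial of bounded degree, with $k^{O(1)}$ terms, in partial derivatives of $U$ and $\varphi_0$ at $y$ of positive bounded order. Replace the track by its tangent line at $\theta(y)$. This leaves $\theta(y)$ and $N(y)$ unchanged. By \eqref{eq:geom} and the scaling bounds, it changes $J(y)$ and each derivative of $\theta$, $N$ and $J$ at $y$ by $O(\iota/R)$. Hence
\[
\cR(y)=\cR_1(\theta(y))+O\big(\iota^{O(1)}/R\big).
\]
Here $\cR_1$ is the same expression in one dimension, with $\cA=\partial^2$, $b=-V'$, $\cB=-V'\partial$ and $\omega=V'e^V$.

\emph{Step 3: the mean of $\cR_1$.} For a $2\pi$-periodic function $F$, let $\overline F$ be its average over a period and let $[F]=\overline{Fe^{-V}}$. Integration by parts gives
\[
[F_1\,\cG F_2]=-[F_1'F_2'],\qquad[\cB F]=-[\cA F],\qquad[\cA F]=[(V'^2-V'')F].
\]
Let $I_V=\overline{V'V''^2}$, so that $\overline{V'^2V'''}=-2I_V$. Then
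\[
\big[(\cB^2-\cA^2)\omega\big]=-[\cA\cG\omega]=\big[(V'^2-V'')'\,\omega'\big]=\overline{(2V'V''-V''')(V''+V'^2)}=4I_V .
\]
Also $\cB^2b=-V'(V''^2+V'V''')$, so $[\cD\varphi_0]=\frac16(I_V-2I_V)$. Therefore $[\cR_1]=I_V/3-I_V/6=I_V/6$. For our choice of $V$,
\[
I_V=\overline{(\cos\theta+\cos2\theta)(\sin\theta+2\sin2\theta)^2}=1-\tfrac14=\tfrac34,
\]
so $[\cR_1]=1/8$.

\emph{Step 4: the choice of $\psi$.} The function $\frac18-e^{-V}\cR_1$ has average zero, so it has a smooth periodic antiderivative $\zeta$. Let $\psi'=e^V\zeta$. By \eqref{eq:gen}, $\cG\psi=J^{-2}(e^V/8-\cR_1)$. Since $J=1+O(\iota/R)$ on $\cT$, the conditional expectation equals
\[
h^3\Big(\tfrac18e^{V}+O\big(\iota^{O(1)}(h+1/R)\big)\Big).
\]
We have $e^V/8\ge e^{-3/2}/8>1/40$. The lemma follows when $C_0$ and $C$ are large.
\end{proof}

\begin{lemm}[The clock runs]\label{lemm:clock}
With probability at least $1-1/T$, the free clock stays in $\cT$ up to time $T$, and $\theta_t=\theta(y_t)$ satisfies
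\begin{equation}\label{eq:goodclock}
|\theta_0|\le\tfrac H{10},\qquad|\theta_{t+1}-\theta_t|\le1,\qquad\theta_{t'}\ge\theta_t-\tfrac H{10}\ \text{ for }t\le t',\qquad\theta_T\ge HT^{1/4}.
\end{equation}
\end{lemm}

\begin{proof}
On $\cT$ we have $\nabla U_h=N+O(1)$. The distance from $y_{t+1}$ to the track is at most its distance to $\gamma(\theta_t)$. Hence $\|N(y_{t+1})\|\le\|v+\sqrt{2h}\,\xi_t\|$ for a vector $v=(1-h)N(y_t)+O(h)$. By convexity, $\|v\|^2\le(1-h)\|N(y_t)\|^2+O(h)$. Put $Y_t=\exp(\|N(y_t)\|^2/8)$. For $y_t\in\cT$, a Gaussian integral gives
\[
\E[Y_{t+1}\mid y_t]\le(1-\tfrac h2)^{-k/2}\exp\Big(\frac{\|v\|^2}{8(1-h/2)}\Big)\le Y_t^{1-h/2}e^{O(kh)}\le(1-\tfrac h2)Y_t+\tfrac h2e^{O(k)} .
\]
Since $\|N(y_0)\|\le\|y_0\|$, we also have $\E Y_0\le e^{O(k)}$. By induction, the expectation of $Y_t$ on the event that the clock has not stopped before time $t$ is at most $e^{O(k)}$. So the clock exits through $\|N\|>\iota$ by time $T$ with probability at most $(T+1)e^{O(k)-\iota^2/8}\le T^{-2}$.

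With probability at least $1-T^{-2}$, the vectors $y_0$ and $\xi_t$ all have norm at most $\iota$. Then $|\theta_0|=O(\iota)$ and every step has length at most $1/2$. This gives the first two claims in \eqref{eq:goodclock} and rules out an exit through $|\theta|>3T/2$. It also gives $\varphi^{y_t}(y_{t+1})=\varphi(y_{t+1})-\varphi(y_t)$.

Apply Azuma's inequality to the bounded variables $\varphi^{y_t}(y_{t+1})$, replaced by $h^3/50$ after the clock stops. By Lemma~\ref{lemm:drift} and a union bound, outside a further event of probability $T^{-2}$,
\[
\varphi(y_{t'})-\varphi(y_t)\ge(t'-t)h^3/50-O\big(\sqrt{(t'-t)\iota}\big)\qquad\text{for all }t\le t'\le T.
\]
The right side is always at least $-O(\iota/h^3)$, and it is $\Omega(Th^3)$ when $t'-t=T$. The last two claims follow from the form of $\varphi$ and \eqref{eq:hyp}.
\end{proof}

\subsection{The loss}

{\bf Repeating the queries.} Let
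\[
\delta=\frac1{4nR},\qquad\delta_1=\delta\sqrt{h/2},\qquad\alpha=\frac{\delta_1}{2n},
\]
and let $m_0=\Pi^{O(1)}$ be an odd integer with $m_0\ge100\,\iota/\alpha^2$. Replace each non-final node of the program by a counter that asks its query $m_0$ times and then follows the majority of the answers. The new program has depth $mm_0$, at most $e^{M+O(\iota)}$ nodes, and the same last layer. From now on, nodes are those of the new program.

Choose unit vectors $e_u\in\bR^{p_0}$, one for each node, with $|\ip{e_u}{e_v}|\le1/20$ for $u\ne v$. A random choice works for some $p_0=O(M+\iota)$. The parameter vector is
\[
x=(y,X^0,X^1,d)\in\bR^k\times\bR^{p_0}\times\bR^{p_0}\times\bR,
\]
consisting of the clock, the two registers and the coin.

{\bf A moving well.} For a small absolute constant $c_1$, set
\[
r=c_1\sqrt K,\qquad\beta_1=c_1\beta,\qquad\kappa=r^2/\beta_1=c_1\Gamma .
\]
Then $r\ge R$ and $h(1+\kappa)\le1$. Let $\Lambda$ be a smooth function that is the identity on $[-\beta_1,\beta_1]$ and has derivative zero outside $[-2\beta_1,2\beta_1]$, with $|\Lambda'|\le1$ and $|\Lambda''|=O(1/\beta_1)$. For $s\in[0,1]$ and $a\in\bR$ define
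\[
Q_s(a)=\tfrac12s\kappa(a-sr)^2-sr(a-sr),\qquad W_s(a)=\chi\Big(\frac{|a|}{2r}\Big)\,\Lambda\big(Q_s(a)\big).
\]
Note that $W_0=0$ and
\begin{equation}\label{eq:well}
a+Q_s'(a)=(1+s\kappa)(a-sr).
\end{equation}
So $Q_s$ and weight decay together form a quadratic well centered at $sr$. We have $Q_s'^2=2s\kappa Q_s+s^2r^2$, which is at most $5r^2$ wherever $|Q_s|\le2\beta_1$. Hence $W_s$ has size $O(c_1)$.

{\bf Gates.} For each node $u$ define the convex set
\[
\cC_u=\big\{X:\ip{e_u}X\ge0.9r,\ \ \ip{e_v}X\le0.2r\ \text{ for all }v\ne u\big\},
\]
and let $\chi_u(X)=\chi(5\operatorname{dist}(X,\cC_u)/r)$. At distance $\Omega(r)$ from a convex set, the gradient of the distance function is locally $O(1/r)$-Lipschitz, so $\chi_u$ is a cutoff. It equals $1$ on a neighborhood of $\cC_u$. The sets $\cC_u$ are at mutual distance at least $0.7r$, so the functions $\chi_u$ have disjoint supports.

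For $\sigma\in\{+,-\}$ let $\chi_\sigma(d)=1-\chi(4\sigma d/R)$. These two cutoffs have disjoint supports, and $\chi_\sigma(d)=1$ when $\sigma d\ge3R/8$.

{\bf Building blocks.} Let $\mathrm{cl}(d)$ be $2d$ clipped to $[-R,R]$. For registers $X$ and $X'$ define
\begin{align*}
\Hold(X)&=\sum_u\chi_u(X)\,W_1(\ip{e_u}X),\\
\Bias&=-\delta\,d\,\chi\Big(\frac{|d|}{2R}\Big)\sum_u\chi_u(X)\,q_u(z),\\
\Fork&=-\chi\Big(\frac{|d|}{2R}\Big)\int_0^d\mathrm{cl}(a)\,da,\\
\Wr_s&=\sum_{u,\sigma}\chi_u(X)\,\chi_\sigma(d)\,W_s(\ip{e_{u^\sigma}}{X'}).
\end{align*}
The sums in $\Bias$ and $\Wr_s$ run over non-final nodes. Within each sum the terms have disjoint supports. Thus $\Hold$ and $\Wr_s$ have size $O(c_1)$. The functions $\Bias$ and $\Fork$ have value $O(R^2)$, gradient $O(R)$ and $O(1)$-Lipschitz gradient, so by \eqref{eq:hyp} they have size at most $c_1$.

{\bf The schedule.} A \emph{phase} is a family of potentials indexed by $s\in[0,1]$. The first two phases load the root $u_0$ into $X^0$:
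\[
W_s(\ip{e_{u_0}}{X^0}),\qquad\text{then}\qquad(1-s)W_1(\ip{e_{u_0}}{X^0})+s\,\Hold(X^0).
\]
They are followed by $mm_0$ \emph{rounds}. In each round, $X$ is the register that holds the current node and $X'$ is the other register. Their roles alternate from round to round. A round has five phases:
\begin{align*}
\text{(i)}\quad&\Hold(X)+s\,\Bias,\\
\text{(ii)}\quad&\Hold(X)+\Bias+s\,\Fork,\\
\text{(iii)}\quad&\Hold(X)+\Bias+\Fork+\Wr_s,\\
\text{(iv)}\quad&\Hold(X)+\Bias+\Fork+(1-s)\Wr_1+s\,\Hold(X'),\\
\text{(v)}\quad&(1-s)\big(\Hold(X)+\Bias+\Fork\big)+\Hold(X').
\end{align*}
The last phase, with $X$ the register written last, is
\begin{equation}\label{eq:readout}
\Hold(X)+s\,\frac\beta4\sum_{u\text{ final}}\chi_u(X)\,\rho_u(z).
\end{equation}
Call the phases $F_1,\dots,F_{j_*}$, where $j_*=5mm_0+3\le T^{1/100}$. Each phase starts with the potential at which the previous one ends.

Fix a smooth $\varsigma:[0,1]\to[0,1]$ equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. For $\tau\in[j-1,j]$, let $F(\tau)$ be $F_j$ at $s=\varsigma(\tau-j+1)$. Extend $F$ to be constant in $\tau$ for $\tau\le0$ and for $\tau\ge j_*$. The loss is defined by
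\begin{equation}\label{eq:loss}
f(x,z)=\chi_*(y)\Big(U_h(y)-\tfrac12\|y\|^2+F\big(\theta(y)/H\big)(X^0,X^1,d,z)\Big),
\end{equation}
where $\chi_*(y)=\chi\big(2\|N(y)\|/(c_0R)\big)\,\chi\big(|\theta(y)|/(2T)\big)$ on the tube and $\chi_*=0$ elsewhere. The function $\chi_*$ is a cutoff, and it equals $1$ on a neighborhood of $\cT$.

\begin{lemm}\label{lemm:size}
For every $z$, the function $f(\cdot,z)$ has size at most $3/8$.
\end{lemm}

\begin{proof}
On the tube, $\|y\|=O(R\sqrt k)$. By \eqref{eq:Uh}, the term $\chi_*(U_h-\|y\|^2/2)$ has size $O(kR^2/\beta+kR/\sqrt K+k/\Gamma)$, which is at most $c_1$ by \eqref{eq:hyp}. For fixed $\tau$, the function $\chi_*F(\tau)$ has size at most $1.1^2/4+O(c_1)$, where the first term comes from the sum in \eqref{eq:readout}.

It remains to account for the dependence of $\tau=\theta(y)/H$ on $y$. The derivatives $\partial_\tau F$, $\partial_\tau^2F$ and $\partial_\tau\nabla F$ are bounded by $\Pi^{O(1)}$; for $W_s$ this uses that it vanishes when $|a|\ge3r$. So this dependence adds only $\Pi^{O(1)}/H\le1$ to the gradient and to its Lipschitz constant. Now take $c_1$ small.
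\end{proof}

\subsection{The execution}

{\bf Decoupling the clock.} While $y_t\in\cT$, the $y$-part of \eqref{eq:norm} for the loss \eqref{eq:loss} is the free clock \eqref{eq:clock}, except for an extra gradient term $\partial_\tau F\,\nabla\theta/H$ of norm at most $\Pi^{O(1)}/H$. Define the \emph{decoupled process} by deleting this term. Stop both processes when $y$ leaves $\cT$. By the chain rule, the relative entropy between the two stopped paths, including their batches, is at most
\[
T\cdot\frac{\big(h\,\Pi^{O(1)}/H\big)^2}{4h}\le\Pi^{O(1)}\,T^{-1/3}.
\]
By Pinsker's inequality their total variation distance is at most $T^{-1/7}$. We therefore analyze the decoupled process.

In that process the clock is independent of the batches and of the noise in the other coordinates. We condition on a clock path that satisfies Lemma~\ref{lemm:clock}. Let $t_0=0$, and for $j\ge1$ let $t_j$ be the first time that $\theta_t\ge jH$. By \eqref{eq:goodclock}, $t_{j_*}\le T$. For $t_{j-1}\le t<t_j$, the registers and the coin follow \eqref{eq:norm} with potential $F_j$ at a deterministic value $s_t$, and
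\begin{equation}\label{eq:slow}
s_t=0\text{ for the first }H/5\text{ steps},\qquad s_t=1\text{ for the last }H/5\text{ steps},\qquad|s_{t+1}-s_t|=O(1/H).
\end{equation}
From time $t_{j_*}$ on, the potential is \eqref{eq:readout} with $s=1$. We will not need $s_t$ to be monotone.

Recall the gradient-free process $x^\circ$. Let $\cE$ be the event that
\[
|\ip{e_u}{X_t^\circ}|\le r/100\quad\text{and}\quad|d_t^\circ|\le R/20
\]
for both registers, all nodes $u$ and all $t\le T$. Since $r^2=c_1^2K$ and $M\le cK$, a Gaussian union bound gives $\Pr(\cE)\ge1-T^{-2}$ when $c$ is small.

Call a register \emph{clean} if $\|X_t-X_t^\circ\|\le1$. Both registers start clean. While the potential does not depend on $X$, the difference $X_t-X_t^\circ$ contracts by $1-h$ at each step. By \eqref{eq:dev}, $X$ is then clean after $H/5$ steps, whatever its earlier state.

\begin{lemm}[Writing and holding]\label{lemm:write}
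Suppose that a register $X$ is clean at the start of a phase, and that $v$ is a node determined by then. From that time on, let $X$ follow \eqref{eq:norm} with potential $W_{s_t}(\ip{e_v}X)$, where $s_t=1$ after the phase ends. Then on $\cE$, except with probability $T^{-2}$, we have $X_t\in\cC_v$ from the end of the phase until time $T$.
\end{lemm}

\begin{proof}
Let $\Delta_t=\ip{e_v}{X_t}-s_tr$ and $\kappa_t=1+s_t\kappa$. By \eqref{eq:well}, as long as $W_{s_t}$ agrees with $Q_{s_t}$ near the current point,
\[
\Delta_{t+1}=(1-h\kappa_t)\Delta_t-r(s_{t+1}-s_t)+\sqrt{2h}\,\xi_t',
\]
with i.i.d.\ standard Gaussians $\xi_t'$. Consider the solution of this linear recursion for all later times, conditionally on its initial value. On $\cE$ that value is at most $r$ in magnitude.

The solution is Gaussian. Its variance is at most $4/\kappa_t$, by induction, because \eqref{eq:slow} gives
\[
(1-h\kappa_t)\frac4{\kappa_t}+2h=\frac4{\kappa_t}-2h\le\frac4{\kappa_{t+1}} .
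\]
After the first $H/5$ steps, its mean is at most $re^{-hH/5}+O(r/(hH))\le(1+\kappa)^{-1/2}$ in magnitude. Except with probability $T^{-2}$, we therefore have $|\Delta_t|=O(\sqrt{\iota/\kappa_t})$ at all these times. Then $|s_tr+\Delta_t|\le1.1r$ and
\[
|Q_{s_t}(s_tr+\Delta_t)|=O\big(\iota+r\sqrt{\iota/\kappa}\big)=O\big(\iota+\sqrt{\iota\beta_1}\big)<\beta_1 .
\]
During the first $H/5$ steps we have $W_0=Q_0=0$. So the linear recursion is the true one throughout, and $\ip{e_v}{X_t}\in[0.9r,1.1r]$ after the phase ends.

All gradients are parallel to $e_v$. Hence $X_t=X_t^\circ+a_te_v+b_t$ with a scalar $a_t$ and $\|b_t\|\le1$. On $\cE$ we get $|a_t|\le1.2r$, and so $\ip{e_u}{X_t}\le r/100+1.2r/20+1\le0.2r$ for all $u\ne v$.
\end{proof}

Now suppose that $X$ stays in $\cC_u$ during phase (ii). As long as $|d|<2R$, the coin follows
\begin{equation}\label{eq:coin}
d_{t+1}=\Xi_{s_t}(d_t)+\sqrt{2h}\,(\xi_t+\delta_1\bar q_t),\qquad\Xi_s(d)=(1-h)d+hs\,\mathrm{cl}(d),
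\end{equation}
where $\xi_t$ is now scalar and $\bar q_t$ is the batch average of $q_u$. The variables $\bar q_t\in[-1,1]$ are i.i.d.\ with mean $\mu=\frac1n\sum_iq_u(z_i)$. Each map $\Xi_s$ is odd and increasing.

\begin{lemm}[Tossing the coin]\label{lemm:coin}
Run \eqref{eq:coin} over one phase, from any initial value in $[-2R,2R]$.
\begin{enumerate}
\item If $|\mu|\ge1/n$, then the final value has the sign of $\mu$ with probability at least $\frac12+\frac\alpha4$.
\item Except with probability $T^{-1/2}$, we have $|d_t|\ge0.9R$ at some time in the last $H/5$ steps.
\end{enumerate}
\end{lemm}

\begin{proof}
1. By symmetry assume $\mu\ge1/n$. Let $\Phi$ be the standard normal distribution function. For $|a|\le\iota$, Taylor's theorem gives
\begin{align*}
\E\,\Phi(a-\delta_1\bar q_t)&=\Phi(a)-\delta_1\Phi'(a)\big(\mu+O(\delta_1\iota)\big),\\
\Phi(a-\alpha)&=\Phi(a)-\delta_1\Phi'(a)\big(\tfrac1{2n}+O(\delta_1\iota)\big).
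\end{align*}
Since $\delta_1\iota\le\iota/(nR)$ is much smaller than $1/n$, the first expression is at most the second. The quantile coupling then gives i.i.d.\ standard Gaussians $\xi_t'$ such that $\xi_t+\delta_1\bar q_t\ge\xi_t'+\alpha$ whenever $|\xi_t'|\le\iota-1$. This holds at all steps except with probability $T^{-2}$. On that event, by monotonicity, $d_t$ dominates the chain driven by $\xi_t'+\alpha$ from the same initial value.

That chain is linear and Gaussian during the first $H/5$ steps. Changing its initial value to $0$ therefore changes the law of its final value by $O(Re^{-hH/5})\le T^{-2}$ in total variation.

Let $\mathcal U$ be the set of noise sequences that take the unshifted recursion $d_{t+1}=\Xi_{s_t}(d_t)+\sqrt{2h}\,\xi_t'$ from $0$ to a positive final value. Since the maps $\Xi_s$ are odd, $\mathcal U$ has Gaussian measure $1/2$. Since they are increasing, $\mathcal U$ is closed under increasing any coordinate. So if $\xi'$ lies at Euclidean distance less than $\alpha$ from $\mathcal U$, then $(\xi_t'+\alpha)_t\in\mathcal U$. By the Gaussian isoperimetric inequality \citep{borell1975}, the $\alpha$-neighborhood of a set of measure $1/2$ has measure at least $\Phi(\alpha)\ge\frac12+\frac\alpha3$. Finally, $2T^{-2}\le\alpha/12$.

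2. If $s_t=1$ and $|d_t|<0.9R$, then $|d_t|\le|\Xi_1(d_t)|\le R$. Hence
\[
\E[d_{t+1}^2\mid d_t]\ge d_t^2-2Rh\delta+2h\ge d_t^2+h .
\]
Also $|d_t|$ is at most $3R+1$ plus the magnitude of a centered Gaussian variable of variance at most $2$, so $\E\max_td_t^2=O(R^2)$. By optional stopping, the probability that $|d_t|<0.9R$ throughout the last $H/5$ steps is $O(R^2/(hH))\le T^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sim}]
We follow the decoupled process up to its first \emph{failure}. A failure is a violation of an inequality defining $\cE$, or of the conclusion of Lemma~\ref{lemm:write} or of Lemma~\ref{lemm:coin}(2) in one of their applications below. There are at most $j_*$ applications, so a failure has probability at most $T^{-1/3}$.

By Lemma~\ref{lemm:write}, the first phase brings $X^0$ into $\cC_{u_0}$. Near this set $\Hold(X^0)=W_1(\ip{e_{u_0}}{X^0})$, so the register stays there during the second phase. Assume inductively that at the start of a round, $X\in\cC_u$ is being held as in Lemma~\ref{lemm:write}, $X'$ is clean, and $|d-d^\circ|\le R+1$.

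\emph{The current register.} The gates are constant near $\cC_u$. In phases (i)--(iv) the gradient in $X$ is thus that of $W_1(\ip{e_u}X)$, and $X$ remains in $\cC_u$.

\emph{The coin.} For $|d|<2R$, the gradients in $d$ of $\Bias$ and $\Fork$ have magnitude at most $\delta$ and $R$. As long as no other term acts on $d$, the bound $|d-d^\circ|\le R+1$ is preserved, and it implies $|d|<2R$. So in phase (ii) the coin follows \eqref{eq:coin}. By Lemma~\ref{lemm:coin}(2), at some time in the last $H/5$ steps of this phase we have $\sigma d_t\ge0.9R$ for a sign $\sigma$.

Put $D_t=\sigma(d_t-d_t^\circ)-R$. At that time $D_t\ge-0.15R$. From then until the end of phase (iv), as long as $\sigma d_t\ge R/2$, we have $\mathrm{cl}(d_t)=\sigma R$ and the term $\Wr$ has zero gradient in $d$. Thus $D_{t+1}=(1-h)D_t+\sigma h\delta\bar q_t$. By induction, $D_t\ge-0.15R$ and $\sigma d_t\ge0.8R$ during this whole period. In particular, $\sigma$ is the sign of the coin at the end of phase (ii), and $\Wr$ never acts on $d$.

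\emph{The next register.} The register $X'$ stays clean in phases (i) and (ii). Let $v=u^\sigma$. In phase (iii) the potential of $X'$ is $W_{s_t}(\ip{e_v}{X'})$, so Lemma~\ref{lemm:write} brings it into $\cC_v$. Near $\cC_v$, both $\Wr_1$ and $\Hold(X')$ equal $W_1(\ip{e_v}{X'})$, so $X'$ is held during phase (iv). In phase (v) the only term that involves $X'$ is $\Hold(X')$, so it is still held. During the last $H/5$ steps of phase (v) the potential does not depend on $X$, which therefore becomes clean. This restores the inductive hypothesis with the registers exchanged.

Thus each round moves from $u$ to $u^\sigma$, where $\sigma$ is the outcome of the toss. Consider the $m_0$ tosses for a node of the original program whose query has $|\mu|\ge1/n$. Given the past, each is correct with probability at least $\frac12+\frac\alpha4$ by Lemma~\ref{lemm:coin}(1). Here we define each toss by the recursion \eqref{eq:coin}, and count a toss that starts after a failure as correct. By Hoeffding's inequality the majority is wrong with probability at most $e^{-m_0\alpha^2/8}\le T^{-2}$. A union bound over the $m$ queries shows that the path followed in the original program is valid for $S$, except with probability $1/T$.

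Let $u$ be the end of this path. The sum in \eqref{eq:readout} is constant in $X$ near $\cC_u$, so the register written last stays in $\cC_u$ until time $T$. Define $u(\w)$ to be the final node whose set $\cC_u$ contains this register, and define it arbitrarily if there is none. Since $y_T\in\cT$,
\[
\ell(\w_T,z)=\frac12+\frac1\beta\Big(U_h(y_T)-\tfrac12\|y_T\|^2+\Hold(X_T)\Big)+\frac14\rho_u(z).
\]
The exceptional probabilities, including those of the clock and of the decoupling, sum to at most $T^{-1/8}$. Lemma~\ref{lemm:size} gives Assumptions~\ref{asmp:lip} and~\ref{asmp:smooth}, and the dimension is $k+2p_0+1=O(M+\iota)$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Let $c_*$ be the constant $c$ of Theorem~\ref{theo:sim}, and put $m=\min\{n,\lfloor c_*K/2\rfloor\}$. By \eqref{eq:range}, $m\ge1$. Let $\cP$ be uniform on $\cZ=\{1,\dots,m\}\times\{-1,1\}$.

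The program is a complete binary tree of depth $m$. Its $j$-th query is $q_j(i,\sigma)=\sigma\,\mathbf 1\{i=j\}$. Its leaves are the answer strings $u\in\{-1,1\}^m$, with outputs $\rho_u(i,\sigma)=-u_i\sigma$. It has at most $e^{2m}$ nodes. Since $m\le n$, Theorem~\ref{theo:sim} applies once the constant $C$ is doubled.

Let $D_j=\sum_{z\in S}q_j(z)$, which is an integer. Every valid path has $u_jD_j=|D_j|$ for all $j$. Also $\E_{z\sim\cP}\,\rho_u(z)=0$ for every $u$. On the success event of Theorem~\ref{theo:sim} we therefore have
\[
\cL_\cP(\w_T)-\cL_S(\w_T)=\frac1{4n}\sum_{j=1}^m|D_j| .
\]
With $v=n/m\ge1$, we have $\E D_j^2=v$ and $\E D_j^4\le v+3v^2\le4v^2$. By H\"older's inequality, $\E|D_j|\ge(\E D_j^2)^{3/2}/(\E D_j^4)^{1/2}\ge\sqrt v/2$. On the failure event, the two sides of the last display differ by at most $2$. Hence
\[
\gen(\w_T)\ge\frac18\sqrt{\frac mn}-2T^{-1/8}\ge\frac1{16}\sqrt{\frac mn}.\qedhere
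\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:trunc}]
We add coordinates whose many small gradient entries absorb the truncation. Let $f_0$ be the normalized loss from Theorem~\ref{theo:lower} for the Lipschitz constant $G_0$, where $G_0^2=c_1^2(1-\varepsilon^2)G^2/8$. The hypotheses of that theorem hold after enlarging $C$. Let $p_1\le T$ be the dimension of $f_0$.

Add $T^4$ coordinates $v_j$. With $K$, $\Gamma$ and size defined by $G$, let $f=f_0+f_1$, where
\[
f_1(v)=\Lambda\Big(\frac{c_1\sqrt K}{T^3}\sum_{j=1}^{T^4}\sin(Tv_j)\Big).
\]
The function $f_1$ has size $O(c_1)$, so by Lemma~\ref{lemm:size} the sum has size at most $1/2$. Every entry of $\nabla f_1$ is at most $\vartheta=c_1\sqrt K/T^2$ in magnitude.

Given the previous iterate and batch, the new coordinates are independent Gaussians of variance at least $2h$. The same is true at time $0$. So the conditional means of $\sin(Tv_j)$ and $\cos(2Tv_j)$ are at most $e^{-hT^2}$ in magnitude. By Hoeffding's inequality, except with probability $1/T$, at every step
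\[
\Big|\sum_j\sin(Tv_j)\Big|\le T^{5/2},\qquad\sum_j\cos^2(Tv_j)\ge T^4/4 .
\]
When these inequalities hold, $\Lambda$ acts as the identity and $\|\nabla f_1\|^2\ge c_1^2K/4$.

The entries of the batch gradient that exceed $\vartheta$ in magnitude all come from $f_0$. Their squares sum to at most $c_1^2(1-\varepsilon^2)K/8$, which is less than a $(1-\varepsilon^2)$ fraction of the total. Hence the truncation threshold is at most $\vartheta$, and truncation changes the gradient of $f_0$ by at most $\vartheta\sqrt{p_1}$ in norm.

Switch this perturbation off at any step where the displayed inequalities fail. This changes the process with probability at most $1/T$. By the chain rule, the path of the original $p_1$ coordinates then has relative entropy at most $Th\vartheta^2p_1/4\le1/T$ with respect to untruncated noisy SGD on $f_0$. Since $f_1$ does not depend on $z$, the two generalization errors differ by $O(T^{-1/2})$. The result follows from Theorem~\ref{theo:lower}.
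\end{proof}

\begin{proof}[Proof of Corollary~\ref{corr:cons}]
In both parts take $T=\lceil(n\beta/(\eta\lambda))^C\rceil$. For the parameters below we have $\log T=O(\log n)$ and $\min\{\beta,G^2/\lambda\}=(\log n)^{C+1}$, so \eqref{eq:range} holds for large $n$.

In part 1 we have $K\ge n$. The claims follow from Theorem~\ref{theo:lower} and Proposition~\ref{prop:cont}.

In part 2 take $G=1$, $\beta=1/\lambda=(\log n)^{C+1}$ and $\eta=n^{-1/b}$. Theorem~\ref{theo:lower} gives a problem with $p=\mathrm{polylog}(n)$ and $\gen(\w_T)\ge c/\sqrt n$. The proposed bound is $\mathrm{polylog}(n)\,(n^{-a}+n^{-1})$, which is smaller for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tiny}]
Fix $S$ and work in the normalized variables, so that $\nu=\cN(0,\mathbb I)$. Let $\pi\propto e^{-\beta\cL_S}\nu$. Then $|\log(d\pi/d\nu)|\le\beta$, and the log-density of $\pi$ has $L$-Lipschitz gradient with $L=1+\Gamma$. By the perturbation lemma of \citet{holley1987}, $\pi$ satisfies a log-Sobolev inequality with constant $a=e^{-\beta}$.

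Theorem~1 of \citet{vempala2019} states that, for $h\le a/(4L^2)$, the law $\mu_T$ of $x_T$ satisfies
\[
\KL(\mu_T\|\pi)\le e^{-ahT}\,\KL(\nu\|\pi)+8hpL^2/a .
\]
Under our hypothesis the right side is at most $\beta+1$. Hence $\KL(\mu_T\|\nu)\le2\beta+1$ for every $S$, and Proposition~\ref{prop:xr} applies.
\end{proof}

\end{document}
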